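# Spectral Clustering Without an Eigengap: The Exact Error Exponent in Sparse Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the misclustering rate of k-means applied to the leading eigenvectors of an adjacency matrix, each multiplied by its eigenvalue. The network follows a stochastic block model whose connectivity matrix may have any rank and any eigenvalues. The degrees may be as small as a large multiple of $\log n$, and the number of communities may grow. The error is exponentially small in the squared separation between the expected adjacency rows. When the edge probabilities are comparable, we find the exact exponent and the sharp threshold for exact recovery by this method. The proof rests on a delocalization bound with Gaussian tails, which also holds for leading eigenvectors that carry no signal.

## 1 Introduction

A basic task in network analysis is to group nodes that connect to the rest of the network in the same way. The stochastic block model [10] is the standard setting for this problem, and spectral clustering is among the most widely used solutions.

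Our starting point is Theorem 3 of [1]. Consider $n$ nodes in $K$ communities, the smallest of size $n_{\min}$. Let $\alpha_n$ be the largest edge probability and $\lambda_n$ the smallest absolute eigenvalue of the connectivity matrix divided by $\alpha_n$. For $\alpha_n=\Omega(\log n/n)$, that theorem bounds the sum of the blockwise error rates by a multiple of
$$\frac{K(K\wedge\sqrt{\log n})^2\,n}{\alpha_n\lambda_n^2n_{\min}^2}.$$
Lei and Rinaldo [11] removed the factor $(K\wedge\sqrt{\log n})^2$. Both bounds decay only polynomially. Both are also vacuous when $\lambda_n$ is small, which can happen for communities that are easy to distinguish.

We remove $\lambda_n$ and obtain the true rate. The obstacle is that some leading eigenvalues may lie at the edge of the noise spectrum, where perturbation theory does not control their eigenvectors. We instead bound the resolvent on sets of about $\log n$ nodes. Working with sets makes the argument close at logarithmic degree, and it also yields Gaussian tails for individual nodes.

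**Contribution of this paper**

1. We prove an exponential error bound with no condition on the spectrum of the model. The algorithm uses no trimming, sample splitting, rank selection or likelihood step.
2. For comparable edge probabilities, we prove matching upper and lower exponents, however slowly the signal-to-noise ratio diverges.
3. For boundedly many communities of comparable size, we show that the entries of all $K$ leading eigenvectors are $O(\sqrt{\log n/n})$ once $n\alpha_n\ge C\log n$.

**Related work** The closest result is due to Zhang [23], who found the exact exponent of eigenvalue-weighted spectral clustering after trimming high degrees. That result allows sparser graphs than ours. However, it treats only bounded $K$ and two edge probabilities $p>q$, so that all $K$ signal eigenvalues dominate the noise. The entrywise analyses [2, 12] also need an eigengap.

Without an eigengap, Zhou and Amini [26] obtained a polynomial rate. Löffler, Zhang and Zhou [14] obtained the exact exponent for Gaussian mixtures, using rotation invariance. Row separation goes back to McSherry [16] and Vu [22], who split the graph to gain independence. Mao and Zhang [15] avoided splitting in the symmetric model. Likelihood steps can attain information-theoretically optimal rates [8, 13, 25], whereas our subject is the spectral method itself.

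For Erdős–Rényi graphs of logarithmic degree, the delocalization bounds of [4, 9] lose a small power of $n$. The order $\sqrt{\log n/n}$ is known for generalized Wigner matrices [6]. Taing and Levin [20] bound non-signal eigenvectors, up to logarithmic factors, when the noise has constant variance and the signal eigenvalues are well separated.

## 2 Stochastic block model and spectral clustering

Let $g:[n]\to[K]$, $K\ge2$, define communities $\mathcal C_k=g^{-1}(k)$ of sizes $n_k$. Given a symmetric matrix $B=(b_{k\ell})$ of probabilities, set $P=(p_{ij})$ with $p_{ij}=b_{g(i)g(j)}$. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}\sim\mathrm{Bernoulli}(p_{ij})$, $i<j$, are independent. Write $W=A-P$.

**Additional notation** We use $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The submatrix of $X$ with rows in $D$ and columns in $D'$ is $X_{DD'}$, and a dot stands for all indices. Leading eigenvalues are those of largest absolute value, with ties broken arbitrarily.

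**A spectral clustering algorithm** We study the following standard procedure.

> **Algorithm 1: Weighted Spectral Clustering**
>
> **Input:** $A$, $K$, and an approximation parameter $\epsilon\ge0$.
>
> 1. Compute the leading $K$-dimensional eigen-decomposition $\hat A=\hat U\hat D\hat U^T$ of $A$.
> 2. Find any $(1+\epsilon)$-approximate k-means solution for the rows of $\hat U\hat D$.
>
> **Output:** The labels $\hat g$ that assign each row to a nearest center.

**Remark 1.** The algorithm of [1] clusters the rows of $\hat U$. Proposition 8 shows that our theorem is false for that choice. Assigning rows to nearest centers can only decrease the k-means objective.

## 3 Analysis

Let $\alpha=\alpha_n=\max b_{k\ell}$ and $d=n\alpha$. We assume $\alpha\le1/2$ throughout. Let $\kappa\ge2$ be any number with $n_{\min}\ge n/\kappa$, so that $K\le\kappa$. All these quantities may depend on $n$.

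Let $\mu_k\in\mathbb R^n$ be the column of $P$ shared by the nodes of $\mathcal C_k$, and define
$$\Delta_{k\ell}=\|\mu_k-\mu_\ell\|,\qquad \rho=\min_{k\ne\ell}\Delta_{k\ell}^2/\alpha .$$
Since $\Delta_{k\ell}^2\ge n_{\min}\|B(e_k-e_\ell)\|^2$, we have
$$\rho\ge2\alpha\lambda_n^2n_{\min}.\tag{1}$$

Let $X$ have independent Bernoulli coordinates and mean $\mu_k$, and put $S_{k\ell}=(X-\mu_k)^T(\mu_\ell-\mu_k)$. Then $X$ is closer to $\mu_\ell$ than to $\mu_k$ exactly when $S_{k\ell}>\Delta_{k\ell}^2/2$. The corresponding Chernoff exponents are
$$I_{k\ell}=\sup_{u\ge0}\Big\{\tfrac u2\Delta_{k\ell}^2-\log\mathbb Ee^{uS_{k\ell}}\Big\},\qquad I=\min_{k\ne\ell}I_{k\ell}.$$

### 3.1 Consistency of clustering

**Definition 2.** With minima taken over permutations $\pi$ of $[K]$, the overall and blockwise errors are
$$\mathrm{Err}=\min_\pi\frac{|\{i:\hat g(i)\ne\pi(g(i))\}|}n,\qquad \mathrm{Err}^{\rm b}=\min_\pi\sum_k\frac{|\{i\in\mathcal C_k:\hat g(i)\ne\pi(k)\}|}{n_k}.$$

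Note that $\mathrm{Err}\le\mathrm{Err}^{\rm b}\le\kappa\,\mathrm{Err}$. Proofs of the following results appear in the Supplementary Material.

**Theorem 3 (Error of spectral clustering without an eigengap).** *For every $r\ge2$ and $\epsilon\ge0$ there is $c_0=c_0(r,\epsilon)$ such that the following holds whenever*
$$\alpha\ge\kappa^{c_0}\frac{\log n}n,\qquad\rho\ge\kappa^{c_0}.\tag{2}$$

*(a) The output of Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Err}^{\rm b}\le e^{-\rho/10}+n^{-r}.$$

*(b) If also $\min b_{k\ell}\ge\alpha/\kappa$, then $\rho/10\le I\le\kappa\rho$ and*
$$e^{-(1+\rho^{-1/3})I}-n^{-r}\ \le\ \mathbb E\,\mathrm{Err}\ \le\ \mathbb E\,\mathrm{Err}^{\rm b}\ \le\ e^{-(1-\rho^{-1/3})I}+n^{-r}.$$

For bounded $\kappa$, the rate in [1, 11] is $1/(n\alpha\lambda_n^2)$. By (1), part (a) improves it to $\exp(-c\,n\alpha\lambda_n^2)+n^{-r}$. Part (a) also remains informative when $\lambda_n=0$.

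**Corollary 4 (Sharp threshold).** *Consider models satisfying the assumptions of Theorem 3(b) with $r=2$ and $\rho\to\infty$. The probability of exact recovery by Algorithm 1 tends to one if $\liminf I/\log n>1$, and to zero if $\limsup I/\log n<1$.*

Below, $X\lesssim Y$ and $X=O_\kappa(Y)$ mean $|X|\le\kappa^cY$, with $c$ depending only on $(r,\epsilon)$. We set $\Theta=C\sqrt d$ for a suitable absolute constant $C$, so that $\|W\|\le\Theta$ with high probability.

The proof has three steps. The first is the main one, and it needs no separation between communities.

**Lemma 5 (Delocalization).** *Assume the first condition in (2), and put*
$$Z_j=n\|\hat U_{j\cdot}\|^2+\frac nd\|(W\hat U)_{j\cdot}\|^2.$$
*There is $\Lambda\lesssim1$ with the following properties.*

*(a) For each fixed $T\subseteq[n]$, we have $\sum_{j\in T}Z_j\le\Lambda(|T|+\log n)$ with probability at least $1-n^{-r}$.*

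*(b) For $1\le s\le r\log n$, we have $\mathbb E|\{j:Z_j>3\Lambda s\}|\le2ne^{-s}$.*

The second step shows that, in the directions that matter, the error $f_i=(\hat A-P)e_i$ is close to the raw noise $We_i$.

**Lemma 6 (Linearization).** *Assume the first condition in (2). There is $\Lambda'\lesssim1$ with the following property. For $1\le s\le r\log n$, call node $i$ $s$-regular if $\|W\|\le\Theta$ and*
$$\|f_i\|+d^{-1/2}\|P(f_i-We_i)\|\le\Lambda'\sqrt{\alpha s}.$$
*Then the expected number of nodes that are not $s$-regular is $O_\kappa(ne^{-s})$.*

The third step identifies the decision made by k-means. The isometry $x\mapsto\hat Ux$ sends the rows of $\hat U\hat D$ to the columns of $\hat A$. Let $\hat\mu_1,\dots,\hat\mu_K$ be the images of the centers.

**Lemma 7 (The k-means decision).** *Assume (2) and $\|W\|\le\Theta$. Label the centers by the permutation that attains $\mathrm{Err}$. If $i\in\mathcal C_k$ is $s$-regular with $s\le2\kappa\rho$, then for $\ell\ne k$,*
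$$\|\hat Ae_i-\hat\mu_\ell\|^2-\|\hat Ae_i-\hat\mu_k\|^2=\big(1+O_\kappa(\rho^{-1/2})\big)\Delta_{k\ell}^2-2e_i^TW(\mu_\ell-\mu_k).$$

### 3.2 Application to planted partition models

Suppose that $B$ has diagonal entries $p$ and off-diagonal entries $q<p$. Then $I$ is the exponent found in [23]. For equal community sizes,
$$\rho=\frac{2n(p-q)^2}{Kp},\qquad I=-\frac{2n}K\log\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big),$$
and $I$ is the minimax exponent [24]. When $p/q$ is bounded, Theorem 3(b) allows $K$ to grow as a small power of $\min\{\rho,\,np/\log n\}$.

## 4 Examples

Take two equal communities and $B=\alpha vv^T$, where $v=(1,\beta)^T$ and $1/2\le\beta<1$. Here $\lambda_n=0$, and
$$\rho=\tfrac12n\alpha(1-\beta)^2(1+\beta^2).$$
Theorem 3 gives the exact exponent. It still does so, for large $\rho$, after a perturbation of $B$ of order $\sqrt{\alpha/n}$, which can place the second eigenvalue of $P$ at the noise level.

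The next example shows why the eigenvalue weights are needed.

**Proposition 8.** *There is a constant $\pi_0\in(0,1/2]$ with the following property. Let $B=\mathrm{diag}(\alpha,0)$, $n_2=\lfloor\pi_0n\rfloor$ and $n\alpha/\log n\to\infty$. Then Algorithm 1 recovers the communities exactly with probability tending to one. For exact k-means on the rows of $\hat U$, the error does not tend to zero in probability.*

## 5 Discussion

Under (2), the accuracy of weighted spectral clustering is governed by the rows of $P$, and the spectrum of $P$ plays no role.

Theorem 3 does not cover every model treated in [1]. It assumes $\alpha\le1/2$ and a sufficiently large constant in front of $\log n/n$. We have not optimized $c_0$, so the conditions of [1, 11] can be weaker when $K$ or the imbalance grows quickly. Finally, $I$ is the exponent of this algorithm, and for general $B$ it can be smaller than that of likelihood methods.

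# Supplementary Material

## Keeping track of the constants

The letter $C$ denotes absolute constants. Set
$$t=\lceil(r+40)\log n\rceil,\qquad\Gamma=\kappa^{c_1},\qquad\nu=\Gamma^{-8},\qquad m=\nu^{-5}t.$$
The exponent $c_1$ is chosen in the proof of Lemma 5. The exponent $c_0$ is chosen last, and no implied constant depends on it. Condition (2) gives $n\ge\kappa^{c_0}\ge2^{c_0}$. We may therefore assume that $n$ is large and that
$$m\le\nu^2d,\qquad m\le\nu^6\sqrt n.\tag{3}$$
Fix a partition of $[n]$ into sets $V_1,\dots,V_R$ with $\alpha|V_a|\le m$ and $R\le3d/m$.

Besides the usual scalar inequalities, we use three published bounds.

* **(T1)** [5, Corollary 3.12 and Remark 3.13]. Consider a symmetric matrix of order at most $n$ with independent centered entries bounded by $b$, whose variances sum to at most $v$ in each row. Its norm is at most $C(\sqrt v+b\sqrt t)$ with probability at least $1-ne^{-t}$.
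* **(T2)** [21, Theorem 1.1]. A sum $S$ of independent positive semidefinite matrices, of order at most $n$ and norm at most $b$, satisfies $\|S\|\le C(\|\mathbb ES\|+bt)$ with probability at least $1-ne^{-t}$.
* **(T3)** [18, Theorem 1.1]. For a vector $\varepsilon$ of independent uniform signs and a complex matrix $H$, we have $|\varepsilon^TH\varepsilon-\operatorname{tr}H|\le C(\sqrt s\|H\|_F+s\|H\|)$ with probability at least $1-4e^{-s}$.

Put $\sigma_{ij}^2=p_{ij}(1-p_{ij})$ and $Y_{ij}=W_{ij}/(\sigma_{ij}^2+t/n)^{1/2}$. Let $\theta$ be the $(K+1)$st singular value of $A$. With probability at least $1-3ne^{-t}$,
$$\|W\|\le\Theta,\qquad\|Y\|\le C\sqrt n,\qquad\frac{\sqrt d}{4\kappa}\le\theta\le\Theta.\tag{4}$$
The first two bounds follow from (T1), since the deterministic diagonals have norms at most $1$ and $\sqrt n$. Weyl's inequality gives $\theta\le\Theta$ and $\|W\|_F^2\le2K\Theta^2+n\theta^2$. A block with $b_{k\ell}=\alpha$ shows that the off-diagonal entries contribute at least $nd/(4\kappa^2)$ to $\mathbb E\|W\|_F^2$. Chernoff's inequality then gives $\|W\|_F^2\ge nd/(8\kappa^2)$, and the lower bound on $\theta$ follows.

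## Technical proofs

**Proof of Theorem 3.** Apply Lemma 6 with $r+1$ in place of $r$ and $s=\min\{2\kappa\rho,(r+1)\log n\}$.

Let $i\in\mathcal C_k$. Adding an independent $\mathrm{Bernoulli}(p_{ii})$ loop changes $e_i^TW(\mu_\ell-\mu_k)$ by at most $\alpha$, and turns it into a copy $S_{k\ell}^i$ of $S_{k\ell}$. By Lemma 7 there is a deterministic $\zeta$, with $4\rho^{-1/2}\le\zeta\lesssim\rho^{-1/2}$, such that a regular node $i$ is

* correctly labeled if $S^i_{k\ell}<(1-\zeta)\Delta_{k\ell}^2/2$ for all $\ell\ne k$;
* mislabeled if $S^i_{k\ell}>(1+\zeta)\Delta_{k\ell}^2/2$ for some $\ell\ne k$.

Let $q_{k\ell}^-=\Pr(S_{k\ell}\ge(1-\zeta)\Delta_{k\ell}^2/2)$ and $q_{k\ell}^+=\Pr(S_{k\ell}>(1+\zeta)\Delta_{k\ell}^2/2)$. Then
$$\mathbb E\,\mathrm{Err}^{\rm b}\lesssim\max q^-_{k\ell}+e^{-s},\qquad\mathbb E\,\mathrm{Err}\ge\kappa^{-1}\max q^+_{k\ell}-O_\kappa(e^{-s}).\tag{5}$$

Fix $k\ne\ell$. Write $v=\mu_\ell-\mu_k$, $\Delta=\|v\|$ and $\psi(u)=\log\mathbb Ee^{uS_{k\ell}}$, and put
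$$\mathcal I(\tau)=\sup_{u\ge0}\{u\tau\Delta^2/2-\psi(u)\}.$$
The summands of $S_{k\ell}$ are bounded by $\alpha$, and their total variance is at most $\alpha\Delta^2$. Bernstein's bound on $\psi$ gives $\mathcal I(\tau)\ge\frac3{28}\tau^2\Delta^2/\alpha$ for $0\le\tau\le1$. Since $q_{k\ell}^-\le e^{-\mathcal I(1-\zeta)}$ and $3/28>1/10$, part (a) follows from (5) for large $c_0$. We also obtain $I_{k\ell}\ge\Delta^2/(10\alpha)$.

For (b), let $p_j(u)$ be the mean of $X_j$ under the law tilted by $e^{uS_{k\ell}}$. Tilting adds $uv_j$ to its logit. The logit has derivative at most $2\kappa/\alpha$ on $[\alpha/\kappa,1/2]$, so $|p_j(u)-p_j(0)|\ge|v_j|$ at $u=2\kappa/\alpha$. Since
$$\psi'(u)=\sum_j|v_j|\,|p_j(u)-p_j(0)|,$$
we get $\psi'(2\kappa/\alpha)\ge\Delta^2$. For $\tau\in[0,2]$, the supremum defining $\mathcal I(\tau)$ is thus attained at some $u\le2\kappa/\alpha$. Hence $\mathcal I$ is Lipschitz on $[0,2]$ with constant $\kappa\Delta^2/\alpha\le10\kappa I_{k\ell}$. It follows that $I\le\kappa\rho$ and
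$$q_{k\ell}^-\le e^{-(1-10\kappa\zeta)I_{k\ell}}.$$

Now choose $u$ with $\psi'(u)=(1+2\zeta)\Delta^2/2$. The tilted variance is at most
$$\sum_jv_j^2p_j(u)\le\alpha\Delta^2+\alpha\psi'(u)\le2\alpha\Delta^2.$$
By Chebyshev's inequality, the event $|S_{k\ell}-\psi'(u)|<\zeta\Delta^2/2$ has tilted probability at least $1/2$. Undoing the tilt gives
$$q_{k\ell}^+\ge\tfrac12e^{-\mathcal I(1+2\zeta)-u\zeta\Delta^2/2}\ge\tfrac12e^{-(1+30\kappa\zeta)I_{k\ell}}.$$
Insert these bounds in (5) and use $e^{-s}\le e^{-2I}+n^{-r-1}$. For large $c_0$, the powers of $\kappa$ are absorbed as stated. ∎

**Proof of Corollary 4.** In the first case, $n\,\mathbb E\,\mathrm{Err}\to0$.

In the second case, choose $(k,\ell)$ attaining $I$ and put $q=q_{k\ell}^+$. Then $n_kq\ge ne^{-(1+o(1))I}\to\infty$. For $i\in\mathcal C_k$, let $O_i$ be the indicator of $S_{k\ell}^i>(1+\zeta)\Delta_{k\ell}^2/2$.

The variables $O_i$ and $O_j$ share only the edge $A_{ij}$. By symmetry and Bessel's inequality,
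$$\mathrm{Cov}(O_i,O_j)=\mathrm{Var}\,\mathbb E[O_i\mid A_{ij}]\le q/(n_k-1).$$
Thus $\mathrm{Var}\sum_iO_i\le2n_kq$, and $\sum_iO_i\ge n_kq/2$ with probability tending to one. The expected number of irregular nodes is $o(n_kq)$. Hence, with probability tending to one, some regular node has $O_i=1$ and is mislabeled. ∎

The proof of Lemma 5 needs the following inequality, whose right side involves $F$ only on sets that actually occur. It combines symmetrization, in the spirit of [17], with a splitting of vectors into sparse and flat parts, as in [19].

**Lemma 9 (Sparse quadratic forms).** *Let $X^0,\dots,X^t$ be i.i.d. matrices with at most $4m$ rows, with columns indexed by a subset of $[n]$, and with independent Bernoulli entries of means at most $\alpha$. Put $\Xi=X^0-\mathbb EX^0$. A cell is a singleton, or the intersection of some $V_a$ with the support of a row of some $X^b$.*

*Let $y>0$, and let $F$ be a fixed complex symmetric matrix with $\|Fv\|^2\le|v^*Fv|/y$ for all $v$. Let $\gamma$ be the maximum of $\|F_{DD'}\|$ over cells $D,D'$. With probability at least $1-n^5e^{-t}$,*
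$$\|\Xi F\Xi^T-\mathbb E\,\Xi F\Xi^T\|\le C\omega,\qquad\text{where }\ \omega=\nu d\gamma+\nu^{-4}m\alpha/y.$$

**Proof.** The failure probabilities below sum to at most $n^5e^{-t}$. By Chernoff's inequality, all cells have at most $2m$ elements. Write $\bar Z=\mathbb E\,\Xi F\Xi^T$, a diagonal matrix of norm at most $d\gamma$.

*The symmetrized form.* Fix $b\ge1$ and put $\Sigma=X^0-X^b$. Let $D_l$ be the support of row $l$ of $\Sigma$, and let $D_{la}=D_l\cap V_a$. Each $D_{la}$ lies in a union of two cells. Given the supports, the nonzero entries of $\Sigma$ are independent uniform signs.

Bernstein's inequality gives
$$|\operatorname{tr}F_{D_lD_l}-2\bar Z_{ll}|\le C\sqrt{dt}\,\gamma\le C\omega.$$
Next condition on row $l$, and apply (T2) to the matrices $1\{j\in D_{l'}\}F_{D_{la}j}F_{D_{la}j}^*$ with $l'\ne l$. The hypothesis on $F$ gives $\|F_{D_{la}\cdot}\|^2\le2\gamma/y$. The term $l'=l$ contributes at most $4R\gamma^2$. Therefore
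$$\beta^2:=\max_{l,a}\Big\|\sum_{l'}F_{D_{la}D_{l'}}F_{D_{la}D_{l'}}^*\Big\|\le C\big(m\alpha\gamma/y+t\gamma^2+R\gamma^2\big).\tag{6}$$

Let $H=\Sigma F\Sigma^T-\mathrm{diag}(\operatorname{tr}F_{D_lD_l})$. For real $x,x'$, the quantity $x^THx'$ is a centered quadratic form in the signs. Its matrix has blocks $x_lx'_{l'}F_{D_{la}D_{l'a'}}$. The sum of the squared operator norms of these blocks is at most $(2R\gamma\|x\|\|x'\|)^2$. The same sum over block rows is at most $R\beta^2\|x\|^2\|x'\|_\infty^2$. Every block and every block row has rank at most $4m$. Hence (T3) gives, with probability at least $1-4e^{-s}$,
$$|x^THx'|\le C(\sqrt{sm}+s)\,\|x\|\min\big\{R\gamma\|x'\|,\ \sqrt R\,\beta\|x'\|_\infty\big\}.\tag{7}$$

Call a vector sparse if it has at most $\nu^3m$ nonzero coordinates. Take a $1/4$-net of the unit sphere on each such support. These nets have at most $e^{C\nu^2m}$ points in total. Applying (7) with $s=C\nu^2m$ gives $|x^THx|\le C\nu d\gamma$ for all sparse $x$ with $\|x\|\le1$.

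Now take a $1/4$-net of the whole unit sphere with at most $9^{4m}$ points. Split each point as $x=x_1+x_2$, where $x_1$ keeps the coordinates exceeding $(\nu^3m)^{-1/2}$ in absolute value. Then $x_1$ is sparse, and
$$x^THx=x_1^THx_1+(x+x_1)^THx_2.$$
By (7) with $s=Cm$, the last term is at most $C(\nu^{-3}mR\beta^2)^{1/2}$ throughout the net. By (6),
$$\nu^{-3}mR\beta^2\le C(\nu d\gamma)(\nu^{-4}m\alpha/y)+C(\nu d\gamma)^2\le C\omega^2.$$
Treating the real and imaginary parts of $H$ separately, we conclude that $\|\Sigma F\Sigma^T-2\bar Z\|\le C\omega$ for every $b$.

*Removing the symmetrization.* Let $Z=\Xi F\Xi^T-\bar Z$. Given $X^0$, choose a real unit vector $x$ with $|x^TZx|\ge\|Z\|/2$. Put $v=\Xi^Tx$ and $v_b=(X^b-\mathbb EX^b)^Tx$. Then
$$x^TZx=x^T(\Sigma F\Sigma^T-2\bar Z)x+2v^TFv_b-(v_b^TFv_b-x^T\bar Zx).$$
Given $X^0$, the coordinates of $v_b$ are independent and centered, with variances at most $\alpha$ and fourth moments at most $4\alpha$. Let $\gamma_0=\max_j|F_{jj}|\le\gamma$, so that $\|F\|_F^2\le n\gamma_0/y$. The conditional second moments satisfy
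$$\mathbb E|v^TFv_b|^2\le\frac\alpha y(\|Z\|+d\gamma_0),\qquad\mathbb E|v_b^TFv_b-x^T\bar Zx|^2\le4d\gamma_0^2+\frac{2\alpha}yd\gamma_0.$$
By Chebyshev's inequality, both variables are at most three times their root mean squares with probability at least $7/9$. This therefore happens for some $b$, except with probability at most $e^{-t}$. For that $b$,
$$\|Z\|\le C\omega+C\sqrt{\alpha\|Z\|/y},$$
and hence $\|Z\|\le C\omega$. ∎

**Proof of Lemma 5.** We use Schur complements and continuity in the spectral parameter, as in the local laws of [7, 9]. Until $c_1$ is fixed in Step 5, implied constants do not depend on it. Fix a set $T_0$ with $|T_0|\le\log n$.

*Step 1: test sets.* Let $A^0=A$, and let $A^1,\dots,A^{t+2}$ be independent copies. A *piece* is $T_0$, a singleton, or a set $\{j\in V_a:A^b_{ij}=1\}$. A *test set* is a union of two pieces, possibly equal. By Chernoff's inequality, we may assume that all pieces have at most $2m$ elements.

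For $z$ with $y=\operatorname{Im}z>0$, let $G=(A-z)^{-1}$. Let $G^{(T)}$ be the resolvent of $A_{T^cT^c}$, padded with zeros. We will repeatedly use $\operatorname{Im}G^{(T)}=yG^{(T)}G^{(T)*}$. Define
$$\gamma=\max\|G^{(T)}_{DD'}\|,\qquad\gamma'=\max\|(\operatorname{Im}G^{(T)})_{DD'}\|=y\max\|G^{(T)}_{D\cdot}\|^2,$$
where $D,D'$ are pieces and $T$ is a test set or empty. Also put
$$w_l=z+\sum_j\sigma_{lj}^2G_{jj},\qquad\bar g=\frac1n\operatorname{Im}\operatorname{tr}G,\qquad\varphi=\frac{\nu^{-4}m}{ny}.$$
Note that $w_l$ depends on $l$ only through its community.

Consider a test set $T$. Condition on the copies $A^b$, $b\ge1$, and on the row segments $\{i\}\times V_a$ of $A$, that define its two pieces. Call the entries in these segments, and their transposes, *frozen*. Write
$$W_{TT^c}=\Xi+E_1+E_2.$$
Here $\Xi$ contains the entries that are not frozen, $E_2$ contains the frozen entries in the at most two columns $i$, and $E_1$ contains the other frozen entries. The entries in $E_1$ correspond to non-edges, because the neighbors of $i$ in $V_a$ belong to $T$. Thus
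$$\|E_1\|\le\sqrt{2\alpha m},\qquad\|E_2\|\le\sqrt{8m}.$$
Moreover, (T1) and (3) give $\|A_{TT}\|\le C(m\alpha+\sqrt m)\le C\nu\sqrt d$.

Condition also on $A'=A_{T^cT^c}$, and let $F=(A'-z)^{-1}$. Apply Lemma 9 to $F$ and to $\operatorname{Im}F$, using $t$ of the remaining copies with the frozen positions set to zero. Every cell lies in a piece.

To compare the resulting means with $w_l$, note two facts. The frozen variances in a row sum to at most $2m+2$. The matrix $G-G^{(T)}$ has rank at most $4m$ and norm at most $2/y$. We obtain
$$\begin{aligned}\|\Xi F\Xi^T-\mathrm{diag}(w_l-z)_{l\in T}\|&\le Cd(\nu\gamma+\varphi),\\ \|\Xi(\operatorname{Im}F)\Xi^T-\mathrm{diag}(\operatorname{Im}w_l-y)_{l\in T}\|&\le Cd(\nu\gamma'+\varphi).\end{aligned}\tag{8}$$

On the region $|\operatorname{Re}z|\le n$, $1/n\le y\le n$, both sides of (8) are $Cn^4$-Lipschitz in $z$, and the right sides are at least $n^{-2}$. Take a union bound over a grid of mesh $n^{-7}$ and over the at most $n^8$ test sets. With probability at least $1-n^{-r-1}$, the bounds (4) and all bounds of this step hold for every test set and every $z$ in the region. Steps 2–5 are deterministic on this event.

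*Step 2: the Schur complement.* Fix $x\in[\theta,n]$ and a sign. Consider
$$z=\pm x+\mathrm iy,\qquad\eta\le y\le x,\qquad\text{where }\eta=\nu^{-6}mx/n.$$
Then $d\lesssim x^2$ and $\varphi\le\nu^2/x$. Suppose that, for some $y_*\ge\eta$,
$$\gamma\le\Gamma/x\quad\text{for all }y\in[y_*,x].\tag{9}$$
We will improve this bound on the same segment.

For a nonempty test set $T$, put $N=-(G_{TT})^{-1}$. The Schur complement identities are
$$N=z-A_{TT}+A_{TT^c}FA_{T^cT},\qquad A_{TT^c}F=NG_{TT^c},\qquad G^{(T)}=G+G_{\cdot T}NG_{T\cdot}.\tag{10}$$

Let $M=P_{TT^c}+E_1$, whose entries lie in $[0,\alpha]$. Then $A_{TT^c}=\Xi+M+E_2$. Let $J$ be the matrix whose column $l\in T$ is the uniform probability vector on $\mathcal C_{g(l)}\setminus T$. Since $P_{T^cT}=P_{T^cT^c}J$,
$$M^T=(A'-z)J+L,\qquad L=(z-W_{T^cT^c})J+E_1^T.$$
Here $\|J\|\lesssim\sqrt{m/n}$ and $\|L\|\lesssim x\sqrt{m/n}$. It follows that
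$$FM^T=J+FL,\qquad MFM^T=MJ+J^TL+L^TFL.$$
We have $\|MJ\|\le4m\alpha$ and $\|\Xi\|\le C\sqrt d$. By (8) and (9),
$$y\|\Xi F\|^2\le\|\Xi F\Xi^T\|\le Cd\Gamma/x.$$
Using $xm/(ny)\le\nu^6$, we get
$$\|MFM^T\|\lesssim\nu x,\qquad\|\Xi FM^T\|\lesssim\nu\sqrt d,\qquad y\|FM^T\|^2\lesssim x^2\varphi.\tag{11}$$

For the terms containing $E_2$, the second identity in (10) gives
$$\|A_{TT^c}FE_2^T\|\le C\|N\|\gamma\sqrt m\lesssim\nu\Gamma\|N\|.$$
Also $\|E_2FE_2^T\|\le Cm\gamma\lesssim\nu\Gamma x$. Combining these estimates,
$$\|N-\mathrm{diag}(w_l)\|\lesssim\nu\Gamma(x+\|N\|).$$
Since $|w_l|\lesssim\Gamma x$, for large $c_1$ this yields
$$\|N\|\lesssim\Gamma x,\qquad\|N-\mathrm{diag}(w_l)\|\lesssim x/\Gamma.\tag{12}$$

*Step 3: imaginary parts.* We have $\operatorname{Im}N=y+A_{TT^c}(\operatorname{Im}F)A_{T^cT}$. By (11),
$$\|(M+E_2)(\operatorname{Im}F)^{1/2}\|^2\lesssim x^2\varphi+m\gamma'.$$
Use (8) together with $\frac12\|a\|^2-\|b\|^2\le\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. This gives
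$$\tfrac12\mathrm{diag}(\operatorname{Im}w_l)-h_0\preceq\operatorname{Im}N\preceq2\,\mathrm{diag}(\operatorname{Im}w_l)+h_0\tag{13}$$
for a scalar $h_0\lesssim x^2(\nu\gamma'+\varphi)$.

Now $y\|G_{T\cdot}\|^2=\|G_{TT}(\operatorname{Im}N)G_{TT}^*\|$ and $\operatorname{Im}w_l\le y+d\bar g$. The last identity in (10), with $\|G_{DT}N\|\lesssim\Gamma^2$, therefore gives
$$\gamma'\lesssim\Gamma^4\max_Ty\|G_{T\cdot}\|^2\lesssim\Gamma^6\big(y/x^2+\bar g+\nu\gamma'+\varphi\big).$$
Since $\nu\Gamma^6=\Gamma^{-2}$, the term in $\gamma'$ on the right can be absorbed. Hence
$$h_0\lesssim h:=\Gamma^{-2}(y+x^2\bar g)+x^2\varphi.$$

Let $z_*=\pm x+\mathrm iy_*$, and let $\lambda$ run over the eigenvalues of $A$. Because $x\ge\theta$, all but at most $K$ of the numbers $1/(\lambda-z_*)$ lie in one quadrant. Consequently,
$$\int_{y_*}^x\bar g\,\frac{dy}y\le\frac Cn\sum_\lambda\frac1{|\lambda-z_*|}\le\frac Cn\Big(|\operatorname{tr}G(z_*)|+\frac K{y_*}\Big)\lesssim\frac\Gamma x.$$
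It follows that
$$\int_{y_*}^xh\,\frac{dy}y\lesssim\frac x\Gamma.\tag{14}$$

*Step 4: $w_l$ stays away from zero.* This step is a random counterpart of the $L^2$ bound for the quadratic vector equation in [3]. Fix a community $\mathcal C$, and let $w$ be the common value of $w_l$ on it.

Take the rows in $\mathcal C$ of the identity $zG=WG+PG-\mathrm{Id}$. For $l\in\mathcal C$,
$$W_{\mathcal C\cdot}=Y_{\mathcal C\cdot}\,\mathrm{diag}(\sigma_{lj}^2+t/n)_j^{1/2}.$$
The matrix $(PG)_{\mathcal C\cdot}$ has rank at most one, and $\|PG\|\le1+(|z|+\Theta)/y\lesssim x/y$. Take squared Frobenius norms and multiply by $y$. This gives, with an absolute constant $C_*\ge1$,
$$x^2\sum_{j\in\mathcal C}\operatorname{Im}G_{jj}\le C_*n(\operatorname{Im}w+t\bar g)+O_\kappa(x^2/y)\le C_*n\operatorname{Im}w+O_\kappa(nh).\tag{15}$$

Put $\delta=(36C_*\kappa)^{-1/2}$, and suppose that $|w|\le2\delta x$. Apply (12) and (13) to $T=\{j\}$ with $j\in\mathcal C$. For large $c_1$ we have $|N|\le3\delta x$. Since $\operatorname{Im}G_{jj}=\operatorname{Im}N/|N|^2$,
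$$x^2\sum_{j\in\mathcal C}\operatorname{Im}G_{jj}\ge\frac n{9\kappa\delta^2}\Big(\tfrac12\operatorname{Im}w-h_0\Big)=2C_*n\operatorname{Im}w-O_\kappa(nh).$$
Comparison with (15) shows that $\operatorname{Im}w\lesssim h$ whenever $|w|\le2\delta x$.

Since $|(G^2)_{jj}|\le\operatorname{Im}G_{jj}/y$, we always have $|\partial_yw|\le\operatorname{Im}w/y$. At $y=x$ we have $|w|\ge\operatorname{Im}w\ge x$. By (14), the total distance that $w$ travels inside the disc $|w|\le2\delta x$ is $O_\kappa(x/\Gamma)$. For large $c_1$, it follows that $|w|\ge\delta x$ throughout $[y_*,x]$.

*Step 5: proof of (a).* Step 4 and (12) give $\|G_{TT}\|\le2/(\delta x)$ for every test set. Hence $|w_l|\lesssim x$ and $\|N\|\lesssim x$. The last identity in (10) then gives $\gamma\lesssim1/x$, with an implied constant independent of $c_1$.

Fix $c_1$ large enough for the preceding steps and for this bound to be at most $\Gamma/(2x)$. At $y=x$ we have $\gamma\le1/x$, and $\gamma$ is continuous in $y$. Thus (9) and its consequences hold down to $y=\eta$. From now on, powers of $\Gamma$ are absorbed in $\lesssim$.

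Let $u$ be a column of $\hat U$ with eigenvalue $\pm x$, so that $x\in[\theta,n]$. Take $y=\eta$ and $T=T_0$, for which nothing is frozen. Since $uu^T\preceq\eta\operatorname{Im}G$,
$$\|u_T\|^2\le\eta\|G_{TT}\|\lesssim\frac{\log n}n.$$
By (8) and (11), $\|\Xi F\Xi^T\|\lesssim d/x$ and $\|\Xi FA_{T^cT}\|\lesssim\sqrt d$. The identity $G_{T^cT^c}=F+FA_{T^cT}G_{TT}A_{TT^c}F$ now gives
$$\|\Xi u_{T^c}\|^2\le\eta\|\Xi G_{T^cT^c}\Xi^T\|\lesssim\frac{d\log n}n.$$
Finally, $(Wu)_T=\Xi u_{T^c}+W_{TT}u_T$. Summing over the $K$ columns proves (a) for $T_0$, with failure probability $n^{-r-1}$. A general set is split into sets of size at most $\log n$.

*Step 6: proof of (b).* Let $\mathcal N=|\{j:Z_j>3\Lambda s\}|$. If $s>\frac12\log n$, apply (a) to singletons.

Otherwise put $q=\lceil(\log n)/s\rceil\le2(\log n)/s$. Any $q$ of the nodes counted by $\mathcal N$ form a set that violates (a). Applying (a) to an independent, uniformly random set of size $q$ gives
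$$\mathbb E\Big(\frac{(\mathcal N-q)_+}n\Big)^q\le\mathbb E\binom{\mathcal N}q\Big/\binom nq\le n^{-r}.$$
By Jensen's inequality, $\mathbb E\mathcal N/n\le n^{-r/q}+q/n\le2e^{-s}$. ∎

**Proof of Lemma 6.** Work on the event $\|W\|\le\Theta$. Let $\Pi=\hat U\hat U^T$, and let $Q$ be the projection onto vectors that are constant on communities. By Weyl's inequality, $\|\Pi^\perp P\|\le2\Theta$. Each column of $P$ is repeated at least $n_{\min}$ times, so $\|\Pi^\perp Pe_i\|\lesssim\sqrt\alpha$.

Since $\Pi$ commutes with $A$,
$$f_i=\Pi We_i-\Pi^\perp Pe_i,\qquad P\Pi^\perp=\Pi^\perp P+W\Pi-\Pi W.$$
Using $P=PQ$, we obtain
$$\|P(f_i-We_i)\|\lesssim\sqrt d\,\big(\sqrt\alpha+\|QWe_i\|+\|\Pi We_i\|\big)+\|\Pi W^2e_i\|.$$
By Lemma 5(b) and Bernstein's inequality, all but an expected $O_\kappa(ne^{-s})$ nodes satisfy
$$\sqrt d\,\|\Pi e_i\|+\|\Pi We_i\|+\|QWe_i\|\lesssim\sqrt{\alpha s}.\tag{16}$$
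It remains to show that $|(W^2u)_i|\lesssim\sqrt{d\alpha s}$ for each leading eigenpair $(\lambda,u)$.

If $|\lambda|\le2\Theta$, then $\|Pu\|\le3\Theta$ and $W^2u=\lambda Wu-WQPu$. The claim follows from (16).

Suppose that $|\lambda|>2\Theta$. Let $A',W',u'$ be obtained by deleting node $i$, and let $a,\xi$ be the $i$th columns of $A,W$ without their $i$th entries. Let $U'$ contain $K$ leading eigenvectors of $A'$, and put $\Pi'=U'U'^T$. Then $\|\Pi'^\perp A'\|\le\Theta$ and $\|\Pi'^\perp a\|\le3\Theta$. The equation $(\lambda-A')u'=au_i$ gives $\|\Pi'^\perp u'\|\le3|u_i|$. Therefore
$$|(W^2u)_i|=\big|W_{ii}(Wu)_i+\|\xi\|^2u_i+\xi^TW'u'\big|\le|(Wu)_i|+4\Theta^2|u_i|+\|\xi^TW'U'\|.$$
The first two terms are controlled by (16).

For the last term, let $v$ be a column of $W'U'$. It is independent of $\xi$. Let $\tilde\xi$ be an independent copy of $\xi$, and let $D$ be the support of $\xi-\tilde\xi$. Apply Chernoff's inequality to $|D|$, and apply Lemma 5(a) to $A'$ with $\kappa^2$ in place of $\kappa$. With probability $1-O_\kappa(n^{-r})$, we get $|D|\le4d$ and $\|v_D\|^2\lesssim d\alpha$.

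Hoeffding's inequality for the signs of $\xi-\tilde\xi$ now gives $|(\xi-\tilde\xi)^Tv|\lesssim\sqrt{d\alpha s}$, except with probability $O_\kappa(e^{-s})$. Given any $A$ with $\|v\|\le\Theta$, Chebyshev's inequality gives $|\tilde\xi^Tv|\le2\sqrt\alpha\,\Theta$ with probability at least $3/4$. Hence $|\xi^Tv|\lesssim\sqrt{d\alpha s}$, except with probability $O_\kappa(e^{-s})$. A union bound over the $K$ columns completes the proof. ∎

**Proof of Lemma 7.** We begin with the usual k-means comparison, as in [1, 11]. The matrix $P\hat U$ is a feasible solution, with cost $\|W\hat U\|_F^2\le K\Theta^2$. Also $\|\hat A-P\|_F^2\le8K\Theta^2$. Consequently,
$$\sum_j\|\hat\mu_{\hat g(j)}-\mu_{g(j)}\|^2\lesssim d.$$
Every $\mu_k$ thus has a center within distance $O_\kappa(\sqrt\alpha)$. By (2) these centers are distinct, so we can label them to satisfy $\|\hat\mu_k-\mu_k\|\lesssim\sqrt\alpha$. The same display shows that $O_\kappa(n/\rho)<n_{\min}/2$ nodes are mislabeled. This labeling is therefore the unique one attaining $\mathrm{Err}$.

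The difference of squared distances in the lemma equals
$$\|\mu_k-\hat\mu_\ell\|^2-\|\mu_k-\hat\mu_k\|^2-2f_i^T(\hat\mu_\ell-\hat\mu_k).$$
The first two terms give $\Delta_{k\ell}^2+O_\kappa(\sqrt\alpha\,\Delta_{k\ell})$. For each $a\in[K]$ we have $\mu_a=P1_{\mathcal C_a}/n_a$, so regularity gives
$$|f_i^T(\hat\mu_a-\mu_a)|+|(f_i-We_i)^T\mu_a|\lesssim\alpha\sqrt s.$$
Both errors are $O_\kappa(\rho^{-1/2}\Delta_{k\ell}^2)$. ∎

**Proof of Proposition 8.** Here $\rho=n_1\alpha$ and $\rho/\log n\to\infty$, so Theorem 3(a) gives the first claim.

Exact k-means on $\hat U=(u_1,u_2)$ maximizes $\|Q'\hat U\|_F^2$, where $Q'$ projects onto vectors that are constant on the two clusters. With probability tending to one, both eigenvectors vanish on $\mathcal C_2$. By (4) and the Davis–Kahan theorem, $u_1=\pm1_{\mathcal C_1}/\sqrt{n_1}+o_P(1)$ in norm. Since $u_2\perp u_1$, any consistent partition has $\|Q'\hat U\|_F^2=1+o_P(1)$.

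Now regard the graph on $\mathcal C_1$ as a model with two identical, nearly equal blocks. Lemma 5(b), with $\kappa=3$ and $r=2$, bounds the fourth moment of its second eigenvector. By Markov's inequality, $n\|u_2\|_4^4\le C'$ with probability at least $1/2-o(1)$, for an absolute constant $C'\ge1$. On this event, Hölder's inequality gives $\|u_2\|_1^2/n\ge1/C'$.

For the partition by the sign of $u_2$, the range of $Q'$ contains both the constant vector and the sign vector. Hence
$$\|Q'\hat U\|_F^2\ge1-\pi_0+1/C'-o_P(1).$$
With $\pi_0=1/(2C')$, this exceeds the value of any consistent partition. ∎
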